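# Deterministic Compression Cannot Save Communication in Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compression shortens the messages of a distributed optimization algorithm but increases the number of rounds. He, Huang and Yuan showed that independent unbiased compressors win this trade-off. Their errors cancel across the $n$ workers, and the total communication cost falls by a factor of up to $\sqrt{\min\{n,\kappa\}}$, where $\kappa$ is the condition number. Many popular compressors, such as Top-K and sign compression, are deterministic. It has been unknown whether any deterministic scheme can achieve a similar saving.

This paper shows that none can, in the worst case and in high dimension. For every $n\ge3$, every deterministic synchronous algorithm needs $\Omega(d\sqrt\kappa\ln(1/\epsilon))$ bits per worker on strongly-convex problems and $\Omega(d/\sqrt\epsilon)$ bits per worker on generally-convex problems. These are the costs of uncompressed accelerated gradient descent. The bounds allow arbitrary encodings, unlimited local computation and free broadcasts from the server. Randomness is therefore necessary for compression to save communication.

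## 1 Introduction

In distributed optimization, $n$ workers minimize the average of their local functions by exchanging messages with a server. When the dimension $d$ is large, these messages are usually compressed. Randomized compressors include random sparsification and stochastic quantization. Deterministic compressors include Top-K, sign compression and rounding, typically combined with error feedback [15].

He, Huang and Yuan [8] compare such methods by their *total communication cost* (TCC): the bits a worker sends per round, multiplied by the number of rounds. They identify error cancellation as the source of savings. Under unbiasedness alone, the extra rounds consume the whole per-round gain. When the compression errors are also independent, ADIANA [10] beats uncompressed acceleration by a factor of up to $\sqrt{\min\{n,\kappa\}}$.

No comparable guarantee is known for deterministic compressors, although they often perform better in practice. This discrepancy has been pointed out repeatedly [4, 14, 15, 16], and existing lower bounds do not explain it. The bounds for contractive compressors [7, 9] choose one unfavorable random sparsifier from the class. They do not constrain Top-K, or a scheme that gives each worker its own codebook designed to make errors cancel. This leaves the following question open:

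> *Can any deterministic compression scheme reduce the total communication cost when there are many workers?*

We answer it in the negative by turning the idea of [8] around. Savings depend on the joint distribution of the workers' errors. Against a deterministic algorithm, an adversary can choose this joint distribution and align the errors. We show that it can do so repeatedly, gaining one link of a Nesterov-type chain for every $\Theta(d)$ bits that each worker sends.

### 1.1 Contributions

- We prove that every deterministic algorithm has TCC $\Omega(d\sqrt\kappa\ln(\mu\Delta/\epsilon))$ in the strongly-convex case and $\Omega(d\sqrt{L\Delta/\epsilon})$ in the generally-convex case. The bounds do not decrease with $n$, and they match uncompressed acceleration.
- The bounds assume neither a compressor class nor the linear-spanning property. They hold for quadratics whose dimension is polynomial in $L\Delta/\epsilon$ and logarithmic in $n$.
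- Together with [8], they separate deterministic from randomized compression by a factor of $\sqrt{\min\{n,\kappa\}}$. They also limit the saving available from a small number of random seeds.

**Table 1.** Bits per worker needed to reach accuracy $\epsilon$ on generally-convex (GC) and strongly-convex (SC) problems. Notation is defined in Section 2, and tildes hide logarithmic factors. As in [8], the upper bounds charge a constant number of bits per transmitted real number.

| Method | Randomness | GC | SC |
|---|---|---|---|
| **Lower bound (Thm. 1)** | no | $\Omega(d\sqrt{L\Delta/\epsilon})$ | $\Omega(d\sqrt\kappa\ln\frac{\mu\Delta}\epsilon)$ |
| Lower bound [1]† | allowed | $\tilde\Omega(d\ln\frac1\epsilon)$ | $\tilde\Omega(d\ln\frac1\epsilon)$ |
| EF21 with Top-K [15] | no | $\tilde O(dL\Delta/\epsilon)$ | $\tilde O(d\kappa\ln\frac1\epsilon)$ |
| NEOLITHIC with Top-K [7] | no | $\tilde O(d\sqrt{L\Delta/\epsilon})$ | $\tilde O(d\sqrt\kappa\ln\frac1\epsilon)$ |
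| Nesterov, uncompressed [12] | no | $O(d\sqrt{L\Delta/\epsilon})$ | $O(d\sqrt\kappa\ln\frac{\mu\Delta}\epsilon)$ |
| ADIANA [8, 10] | yes | $O\big(d\sqrt[3]{L\Delta/\epsilon}+d\sqrt{L\Delta/(n\epsilon)}\big)$ | $O\big(d(1+\sqrt{\kappa/n})\ln\frac{L\Delta}\epsilon\big)$ |

† Proved in the point-to-point model, where messages from the server are also charged.

### 1.2 Related work

**Deterministic compressors.** The general guarantee for EF21 with Top-K only matches gradient descent in communication [16]. Richtárik, Gasanov and Burlachenko [14] obtain an improvement for non-convex problems in which each feature belongs to few workers. For convex problems, our theorem shows that some additional assumption is needed for any such improvement.

**Lower bounds on rounds.** The works [2, 7, 8, 9] distribute a chain function among the workers and restrict how an algorithm may form its vectors. Lin, Kostina and Hassibi [11] prove converses within classes of quantized gradient methods. Our chain is built adaptively, and the messages are unrestricted.

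**Lower bounds on bits.** Tsitsiklis and Luo [17] proved an $\Omega(d\ln(1/\epsilon))$ bound for two deterministic parties. Alistarh and Korhonen [1] extended it to many parties, and listed the dependence on $\kappa$ and the broadcast model as open problems. We settle that dependence for deterministic synchronous algorithms in high dimension, with broadcast allowed. The bounds in [5, 18] concern regression and linear programming and are expressed through the bit length of the input.

**Deterministic versus randomized algorithms.** The closest analogue of our result is due to Woodworth and Srebro [21]. They separate $n\sqrt\kappa$ deterministic from $n+\sqrt{n\kappa}$ randomized oracle calls for finite sums. Their adversary hides each link in components that have not yet been queried. That option is unavailable here, because every worker knows its whole function and speaks in every round. Our device of keeping part of each input nearly uniform given the transcript comes from simulation theorems in communication complexity [6, 13].

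## 2 Problem setup

We consider
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),$$
where only worker $i$ knows $f_i$. The initial point is $0$.

### 2.1 Function class

Let $\mathcal F^\Delta_{L,\mu}$ be the class of instances satisfying Assumption 1, and write $\kappa=L/\mu$.

**Assumption 1 (Convex and smooth functions).** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, where $0\le\mu\le L$. The function $f$ has a minimizer $x^\star$ with $\|x^\star\|^2\le\Delta$, and $\|\nabla f_i(0)\|\le L\sqrt\Delta$ for all $i$.

The last condition shrinks the class, so it only strengthens the lower bounds.

### 2.2 Algorithm class

**Definition 1 (Deterministic synchronous algorithm).** In round $t$, every worker sends $b_t\ge1$ bits to the server. The message of worker $i$ is an arbitrary function of $f_i$ and of all earlier messages from all workers. The length $b_t$, the decision to stop and the output $\hat x$ are arbitrary functions of the earlier messages.

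This class contains every deterministic compressor with a fixed-length encoding, combined with any form of error feedback, momentum or local training. The compressors may vary across workers and rounds.

### 2.3 Total communication cost

An algorithm $A$ is *$\epsilon$-accurate* if $f(\hat x)-f(x^\star)\le\epsilon$ on every instance in $\mathcal F^\Delta_{L,\mu}$. Its cost $\mathrm{TCC}(A)$ is the worst-case value of $\sum_tb_t$. For constant $b_t$, this is the product used in [8]. Messages from the server are free.

## 3 Deterministic compression cannot save communication

### 3.1 An intuition on why errors need not cancel

If the workers make errors $\xi_1,\dots,\xi_n$, then
$$\mathbb E\Big\|\frac1n\sum_i\xi_i\Big\|^2=\frac1{n^2}\sum_i\mathbb E\|\xi_i\|^2+\frac1{n^2}\sum_{i\ne i'}\mathbb E\langle\xi_i,\xi_{i'}\rangle .$$
Independent unbiased compressors remove the second sum. For a deterministic algorithm, the inputs consistent with a transcript form a product set $S_1\times\dots\times S_n$. An adversary can move all inputs in a common direction within these sets without changing any message. This already rules out savings on well-conditioned problems.

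**Proposition 1.** *For all $n,d\ge1$ and $\mu>0$, every $\epsilon$-accurate deterministic algorithm satisfies $\mathrm{TCC}(A)\ge\frac d2\log_2\frac{\mu\Delta}{2\epsilon}$. The proof is in Appendix A.*

To gain the factor $\sqrt\kappa$, we divide the workers into two groups.

- The first group holds many linear constraints. After every $\Theta(d)$ bits, the adversary aligns the untransmitted part of the current constraint with a new direction common to all workers. It also aligns a fresh constraint with that direction, which creates the next link of a chain.
- The second group holds a strong penalty. The adversary makes this penalty vanish along the chain directions, so the algorithm cannot bypass the chain.

### 3.2 Lower bounds for deterministic algorithms

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for $n\ge3$ and $d\ge(L\Delta/\epsilon)^C+C\ln n$. Let $A$ be any $\epsilon$-accurate deterministic synchronous algorithm on $\mathcal F^\Delta_{L,\mu}$. The proof is in Appendix C.*

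- ***Strongly-convex:*** *if $0<\epsilon\le c\mu\Delta$, then*
$$\mathrm{TCC}(A)=\Omega\Big(d\sqrt\kappa\,\ln\frac{\mu\Delta}{\epsilon}\Big).$$
- ***Generally-convex:*** *if $\mu=0$ and $0<\epsilon\le cL\Delta$, then*
$$\mathrm{TCC}(A)=\Omega\Big(d\sqrt{L\Delta/\epsilon}\Big).$$

*The hidden constants are absolute, and the hard instances are quadratic.*

**Tightness.** Accelerated gradient descent [12] needs $O(\sqrt{L\Delta/\epsilon})$ gradients. With restarts, it needs $O(\sqrt\kappa\ln(\mu\Delta/\epsilon))$ in the strongly-convex case. Sending each gradient as $d$ fixed-width numbers matches both bounds. Deterministic compression can therefore save at most a constant multiple of the word length.

**Separation from independent compression.** Run ADIANA with independent random sparsifiers of variance parameter $\omega\asymp\sqrt{\min\{n,\kappa\}}$, whose seeds are known to the server. By [8, Theorem 3], each worker transmits $O(d(1+\sqrt{\kappa/n})\ln(L\Delta/\epsilon))$ numbers. For $\epsilon\le c\mu\Delta/\kappa$ and fixed word length, every deterministic algorithm is more expensive by a factor of $\Omega(\sqrt{\min\{n,\kappa\}})$.

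**Few seeds give small savings.** The theorem also applies to algorithms with little randomness.

**Corollary 1.** *Suppose the strongly-convex hypotheses of Theorem 1 hold for accuracy $3\epsilon$. Let $A$ use a shared seed with at most $S$ values and have expected error at most $\epsilon$ on every instance. Then*
$$\mathrm{TCC}(A)+O\Big(\ln\frac{L\Delta}\epsilon\Big)=\Omega\Big(\frac{d\sqrt\kappa}{S}\ln\frac{\mu\Delta}\epsilon\Big).$$

*Proof.* Run $A$ with every seed. Some output has error at most $\epsilon$, and hence norm at most $2\sqrt\Delta$. Discard outputs of larger norm. Each remaining output $x$ satisfies $|f_i(x)-f_i(0)|\le4L\Delta$, so worker $i$ can report this difference within $\epsilon$ using $O(\ln(L\Delta/\epsilon))$ bits. Selecting the smallest reported average gives a $3\epsilon$-accurate deterministic algorithm, to which Theorem 1 applies. ∎

## 4 Conclusion

On high-dimensional smooth convex problems, the saving from independent compression cannot be derandomized. This is a worst-case statement with unoptimized constants, and it is compatible with the success of Top-K on structured data. As in [8], every worker is charged in every round. The theorem does not address schemes in which adaptively chosen workers stay silent at no cost, nor problems of small dimension.

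## References

1. D. Alistarh, J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.
2. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
3. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
4. I. Fatkhullin, A. Tyurin, P. Richtárik. Momentum provably improves error feedback! arXiv:2305.15155.
5. M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
6. M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
7. Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612.
8. Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297.
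9. X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.
10. Z. Li, D. Kovalev, X. Qian, P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. ICML, 2020.
11. C.-Y. Lin, V. Kostina, B. Hassibi. Differentially quantized gradient methods. arXiv:2002.02508.
12. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
13. R. Raz, P. McKenzie. Separation of the monotone NC hierarchy. Combinatorica, 1999.
14. P. Richtárik, E. Gasanov, K. Burlachenko. Error feedback shines when features are rare. arXiv:2305.15264.
15. P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. NeurIPS, 2021.
16. R. Szlendak, A. Tyurin, P. Richtárik. Permutation compressors for provably faster distributed nonconvex optimization. arXiv:2110.03300.
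17. J. N. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. Journal of Complexity, 1987.
18. S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. SODA, 2020.
19. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
20. C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
21. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## Appendix A. Proof of Proposition 1

In all proofs, we split rounds so that each worker sends one bit per round. Workers send zeros after the algorithm stops.

Take $f_i(x)=\frac\mu2\|x-z_i\|^2$ with $z_i$ in the ball $\mathbb B$ of radius $\sqrt\Delta$. In each round, and for each worker, keep the bit whose set of consistent $z_i$ has the larger outer volume. After $\mathrm{TCC}(A)$ rounds, the closures $S_i$ of these sets have volume at least $2^{-\mathrm{TCC}(A)}\mathrm{vol}(\mathbb B)$.

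By the Brunn–Minkowski inequality, $\frac1n(S_1+\dots+S_n)$ has at least this volume. Accuracy forces this set into the ball of radius $\sqrt{2\epsilon/\mu}$ around the common output. Hence $2^{-\mathrm{TCC}(A)}\le(2\epsilon/(\mu\Delta))^{d/2}$. ∎

## Appendix B. Technical lemmas

Entropy $\mathrm H$ and mutual information $\mathrm I$ are measured in bits. The first lemma shows that, after a little noise, a random block is nearly unconstrained even given everything else.

**Lemma 1.** *Let $0<p<1$.*

*(a) Let $Z$ be a sign vector with relative entropy $D$ from the uniform law. Obtain $\tilde Z$ by replacing each entry, independently with probability $p$, by a uniform sign. For every partition of the entries into blocks $S$,*
$$\sum_S\big(|S|-\mathrm H(\tilde Z_S\mid\tilde Z_{S^c})\big)\le D/p .$$

*(b) Let $Z\in\mathbb R^{m\times k}$ have relative entropy $D$ from the standard Gaussian law. Let $\tilde Z=e^{-p}Z+\sqrt{1-e^{-2p}}\,\Xi$, with $\Xi$ an independent standard Gaussian matrix. Let $g$ be independent and uniform on $\{\pm k^{-1/2}\}^k$. Then the quadratic Wasserstein distance satisfies*
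$$\mathbb E\,\mathcal W_2^2\Big(\mathrm{Law}\big(\tilde Zg\mid g,\tilde Z(I-gg^\top)\big),\,\mathcal N(0,I_m)\Big)\le \frac D{pk}.$$

*Proof.* (a) By the chain rule, it suffices to treat singleton blocks. Let $R_\theta$ contain each entry independently with probability $\theta$, and put $\psi(\theta)=\mathbb E[|R_\theta|-\mathrm H(Z_{R_\theta})]$, with the expectation taken over $R_\theta$. Then $0\le\psi\le D$ and
$$\psi'(\theta)=\sum_e\mathbb E\big[1-\mathrm H(Z_e\mid Z_{R_\theta\setminus e})\big].$$
Conditioning reduces entropy, so $\psi'$ is nondecreasing. Therefore $\psi'(1-p)\le D/p$.

Noise on entry $e$ can only increase its conditional entropy. The other noisy entries are a randomized function of the retained set and its values. Hence $\mathrm H(\tilde Z_e\mid\tilde Z_{-e})\ge\mathbb E\,\mathrm H(Z_e\mid Z_{R_{1-p}\setminus e})$, which proves (a).

(b) We use two standard facts [3], stated in nats. Along the Ornstein–Uhlenbeck flow, relative entropy has derivative $-\mathcal J$, and the relative Fisher information $\mathcal J$ is nonincreasing. Also, relative to a standard Gaussian, $\mathcal W_2^2\le2\,\mathrm{KL}\le\mathcal J$.

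Let $\chi$ be the density of $\tilde Z$ relative to the Gaussian law. The first fact gives $\mathbb E\|\nabla\ln\chi(\tilde Z)\|_F^2\le D/p$. For fixed $g$, the conditional law in the statement has average Fisher information $\mathbb E\|\nabla\ln\chi(\tilde Z)\,g\|^2$. Now use $\mathbb E\,gg^\top=I/k$ and the second fact. ∎

The next lemma correlates a sufficiently random sign vector with a uniform one by a prescribed amount.

**Lemma 2.** *For every law $\nu$ on $\{\pm1\}^q$, there is a coupling of $Z\sim\nu$ with a uniform $\zeta\in\{\pm1\}^q$ such that $\mathbb P(\zeta\mid Z)\le2^{-0.86q}$ and*
$$\mathbb P\big(|\langle Z,\zeta\rangle-q/200|>q^{2/3}\big)\le\mathbb P\big(\nu(Z)>2^{-0.6q}\big)+O(q^{-1/3}).$$

*Proof.* Put $m_l=\mathbb E[Z_l\mid Z_{<l}]$ and $v_l=1-m_l^2$. Successively, let $\gamma_l$ be the largest number in $[0,1/20]$ with $\sum_{l'\le l}\gamma_{l'}v_{l'}\le q/200$. It depends only on $Z_{<l}$. Given $Z$, draw the signs $\zeta_l$ independently with means $\gamma_l(Z_l-m_l)$. Then $\mathbb P(\zeta\mid Z)\le0.55^q\le2^{-0.86q}$.

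Given $(Z_{<l},\zeta_{<l})$, the sign $Z_l$ still has mean $m_l$. So $\zeta_l$ has conditional mean $0$, which shows that $\zeta$ is uniform. The product $Z_l\zeta_l$ has conditional mean $\gamma_lv_l$. By Chebyshev's inequality for martingales, $\langle Z,\zeta\rangle$ is within $q^{2/3}$ of $\sum\gamma_lv_l$ except with probability $O(q^{-1/3})$. This sum equals $q/200$ whenever $\sum v_l\ge q/10$.

To bound $\sum v_l$, predict each $Z_l$ by the sign of $m_l$. The pattern of prediction errors determines $Z$, and at most $2^{0.47q}$ patterns have at most $q/10$ errors. Those with $\nu(Z)\le2^{-0.6q}$ have total probability at most $2^{-0.13q}$. The conditional probability of an error at position $l$ is $(1-|m_l|)/2\le v_l/2$. By Chebyshev's inequality again, the event that there are more than $q/10$ errors while $\sum v_l<q/10$ has probability $O(1/q)$. ∎

**Lemma 3.** *Suppose a discrete observation $O$ satisfies $\mathbb P(O=o\mid G,\mathcal R)\le2^\beta Q(o\mid\mathcal R)$ for a probability kernel $Q$. Then $\mathrm I(G;O\mid\mathcal R)\le\beta$. If $G=(Z,Z^c)$ is discrete, then, except with probability $2^{-r}$,*
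$$\mathbb P(Z\mid Z^c,\mathcal R,O)\le2^{\beta+r}\,\mathbb P(Z\mid Z^c,\mathcal R).$$

*Proof.* The mutual information is at most $\mathbb E\log_2[\mathbb P(O\mid G,\mathcal R)/Q(O\mid\mathcal R)]\le\beta$. By Bayes' rule, the ratio of the two conditional probabilities of $Z$ is at most $2^\beta Q(O\mid\mathcal R)/\mathbb P(O\mid Z^c,\mathcal R)$. This has expectation at most $2^\beta$, and Markov's inequality applies. ∎

## Appendix C. Proof of Theorem 1

### C.1 Strongly-convex case

Take $c<10^{-12}$, and for $\kappa>1$ set
$$s=\frac1{400},\qquad\Theta=2\cdot10^4,\qquad\lambda=\frac{10\Theta}{\kappa-1},\qquad K=\frac{s}{\sqrt{2\lambda}}.$$
If $\kappa=1$ or $K<6$, then $\kappa$ is bounded by an absolute constant and Proposition 1 suffices. So assume $K\ge6$, and set
$$\ell=\lfloor K/2\rfloor,\qquad T=\Big\lfloor\frac\ell2\log_{16}\frac{\mu\Delta}\epsilon\Big\rfloor,\qquad N=T+\ell,$$
$$q=\lfloor d/10\rfloor,\quad k=2q,\quad m=d-k,\quad M=\lceil k^{1/4}\rceil,\quad p=k^{-1/8},\quad b=\lfloor q/10\rfloor .$$
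Then $m\ge4k$, and $M\ge2(N+1)$ for large $C$. Since $Tb=\Omega(d\sqrt\kappa\ln(\mu\Delta/\epsilon))$, it suffices to derive a contradiction from $\mathrm{TCC}(A)\le Tb$.

The proof has five steps: constructing the local functions, constructing the adversary, describing the final instance, reducing it to a chain, and bounding the error of the output.

**Negligible quantities.** Let $\Lambda=L\Delta/\epsilon$. The numbers $K$, $N$ and $1/\lambda$ are at most $\mathrm{poly}(\Lambda)$.

- A number is *negligible* if it is at most $\Lambda^{C'}d^{-c'}$ for absolute constants $C',c'>0$.
- A random quantity is negligible if its norm is negligible outside an event of negligible probability. We use the operator norm for matrices, and the root mean square over workers for families indexed by workers.
- The symbols $\approx$, $\lessapprox$ and $\gtrapprox$ denote relations that hold up to negligible terms.

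Negligibility survives summing $\mathrm{poly}(\Lambda)$ terms and multiplying by $\mathrm{poly}(\Lambda)$. We apply these operations a bounded number of times. Thus, for large $C$, all errors are below any prescribed power of $1/\Lambda$.

**(Step 1.) The local functions.** Split the workers into sets $I_X$ and $I_Y$ of sizes $\lceil n/2\rceil\ge2$ and $\lfloor n/2\rfloor$. Worker $i$ holds a matrix $A_i$, of size $m\times k$ for $i\in I_X$ and $M\times k$ for $i\in I_Y$.

Let $[A_i]$ be the nearest point to $A_i$ in a fixed finite $1/d$-net of the matrices of norm at most $2$. This rounding makes all messages measurable in $A_i$. For $x=(u,v)\in\mathbb R^k\times\mathbb R^m$, define
$$\phi_i(x)=\lambda\|x\|^2+\begin{cases}\frac{n\Theta}{|I_X|}\,\|[A_i]u-v\|^2,&i\in I_X,\\[2pt]\frac n{|I_Y|}\,\|[A_i]u-e_1\|^2,&i\in I_Y,\end{cases}$$
$$f_i(x)=\frac{\mu K\Delta}8\,\phi_i(x/\tau),\qquad\tau^2=\frac{K\lambda\Delta}4. \tag{1}$$
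The Hessian of $\phi_i$ lies between $2\lambda I$ and $2(\lambda+10\Theta)I$. Hence $f_i$ is $\mu$-strongly convex and $L$-smooth. Also $\|\nabla f_i(0)\|\le6\mu\tau/\lambda\le L\sqrt\Delta$. The bound on the minimizer is checked in Step 5.

**(Step 2.) The adversary.** The adversary maintains a record $\mathcal R$. For each worker it keeps the input $A_i$ and a *nominal matrix* $G_i$ of the same size, written $X_i$ for $i\in I_X$ and $Y_i$ for $i\in I_Y$.

Initially $A_i=G_i$, and these matrices are independent. Their *reference laws* have independent entries, $\mathcal N(0,1/m)$ for $X_i$ and uniform $\pm k^{-1/2}$ for $Y_i$. Let $X^0=(X_i^0)_{i\in I_X}$ denote the initial Gaussian matrices.

The basic operation is to *redraw a block with a common seed*. Write $G_i=(Z_i,Z_i^c)$ for each worker concerned. For every value of $(\mathcal R,Z_i^c)$, fix a coupling of $\mathrm{Law}(Z_i\mid\mathcal R,Z_i^c)$ with a given seed law. Draw one seed, independently of everything so far. Then, independently for each of these workers:

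- keep $Z_i^c$, and draw a new $Z_i$ from its coupling conditioned on the seed;
- draw a new $A_i$ from the old conditional law of $A_i$ given $(\mathcal R,G_i)$, evaluated at the new $G_i$.

Finally, append the seed to $\mathcal R$.

Set $j_1=1$. Phase $t=1,\dots,N$ consists of five operations.

1. Run the next $b$ rounds on the current inputs, continuing from the recorded messages. Append the new messages to $\mathcal R$. Message rules are extended arbitrarily wherever they are undefined.
2. For $i\in I_Y$, redraw the left half of row $j_t$ of $Y_i$, using Lemma 2 for its signs. Call the seed $\zeta_t$.
3. Apply the noise of Lemma 1, suitably scaled, to all nominal matrices, leaving the inputs unchanged. Then draw $j_{t+1}$ uniformly from $\{1,\dots,M\}\setminus\{j_1,\dots,j_t\}$ and append it to $\mathcal R$.
4. For $i\in I_Y$, redraw the right half of row $j_{t+1}$ using Lemma 2, with seed $\zeta_t'$. Put $g_t=(\zeta_t,-\zeta_t')/\sqrt k$.
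5. For $i\in I_X$, redraw $Z_i=X_ig_t$, keeping $X_i(I-g_tg_t^\top)$, with seed $h_t\sim\mathcal N(0,I_m/m)$.

The coupling in operation 5 pairs $Z_i$ with $U\sim\mathcal N(0,I_m/m)$ optimally for $\mathcal W_2$. It then sets $h_t=\sqrt{1-p}\,U+\sqrt p\,U'$, where $U'$ is an independent copy of $U$. Optimal couplings can be chosen measurably [20, Corollary 5.22].

Three properties hold throughout.

- **(P1)** Given $\mathcal R$, the workers' histories (all current and former values of $(A_i,G_i)$) are independent. Indeed, observing messages conditions on a product event. Seeds and indices are drawn afresh, and all other updates use separate randomness for each worker.
- **(P2)** For each $i$, a redraw preserves the joint law of $(A_i,G_i)$, the old record and the other workers' old histories. This follows from (P1) by averaging over the seed.
- **(P3)** Almost surely, running the algorithm on the current inputs reproduces the recorded messages. Consistency is a separate condition on each pair $(A_i,\mathcal R)$, and (P2) preserves it.

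By (P2), each $(A_i,G_i)$ is always distributed as a reference matrix together with a noisy copy of it. In particular, both matrices have the reference law.

A reference $X_i$ has singular values in $[0.4,2]$, and a reference $Y_i$ has norm at most $2$, except with probability $e^{-\Omega(d)}$ [19, Corollary 5.35 and Theorem 5.39]. Since $d\ge C\ln n$, a union bound lets us assume the following. All $A_i$ and $G_i$ have norm at most $2$ at all times, and every $X_i^0-X_{i'}^0$ with $i\ne i'$ has smallest singular value at least $1/2$.

**(Step 3.) The final instance.** Put
$$c_t=(g_t,h_t),\qquad\bar g_t=(g_t,0),\qquad J=I-\sum_{t=1}^Nc_t\bar g_t^\top .$$
The variables $X^0,g_1,h_1,\dots,g_N,h_N$ are independent. Hence $\langle c_t,c_{t'}\rangle\approx2\delta_{tt'}$ and $\langle\bar g_t,c_{t'}\rangle\approx\delta_{tt'}$.

**Lemma 4.** *After phase $N$, the following hold.*

1. *$[A_i]\approx G_i$.*
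2. *$[X_i,-I]\approx[X_i^0,-I]\,J$ for $i\in I_X$.*
3. *$Y_ig_t\approx s(e_{j_t}-e_{j_{t+1}})$ for $i\in I_Y$ and $1\le t\le N$.*
4. *Condition on $(j_1,\dots,j_{N+1})$. If $y,y'$ are rows with different indices, taken from any of the $Y_i$, then they are uniform and $y,y',X^0$ are independent. A row whose index is outside $\{j_t,j_{t+1}\}$ is uniform and independent of $(X^0,g_t,h_t)$.*

*Proof.* **Part 1.** The change in a reference matrix caused by at most $N$ noise steps has independent centered entries. In the Gaussian case, its expected squared norm is $O(Np)$. In the sign case, its $M\times M$ Gram matrix has mean $O(Np)I$ and entries of variance $O(1/k)$. Its expected squared norm is therefore $O(Np+M/\sqrt k)$. Both bounds are negligible.

**An information bound.** We claim that, at all times,
$$\mathrm I(G_i;\mathcal R)\le D:=Nd\log_2d. \tag{2}$$
Let $O$ denote the messages of one execution of operation 1. Given $\mathcal R$, the event $\{O=o\}$ has the form $\bigcap_{i'}\{A_{i'}\in S_{i'}(o)\}$. By (P1),
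$$\mathbb P(O=o\mid G_i,\mathcal R)\le\prod_{i'\ne i}\mathbb P(A_{i'}\in S_{i'}(o)\mid\mathcal R).$$
The right side sums to $2^b$ over $o$, because each $b$-bit string of worker $i$, together with the other inputs, determines the other messages. So Lemma 3 applies with $\beta=b$, whatever the value of $n$.

For $i\in I_Y$, Lemma 3 also applies to each sign seed with $\beta=0.14q$. For $i\in I_X$, data processing shows that $h_t$ adds at most $\mathrm I(U;h_t)=\frac m2\log_2(1/p)$. Noise, indices and the other group's seeds add nothing. Summing over phases gives (2).

Since $G_i$ has the reference law, (2) bounds the average relative entropy of $\mathrm{Law}(G_i\mid\mathcal R)$ from that law.

**Part 2.** Condition on the record after operation 1 of phase $t$. The variables $\zeta_t,j_{t+1},\zeta_t'$ are independent of $X_i$. By Lemma 1(b) and (2), the redrawn column satisfies
$$\mathbb E\|Z_i-h_t\|^2=O\big(p+D/(pkm)\big),$$
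which is negligible.

Apart from noise, phase $t$ adds $(Z_i-X_ig_t)g_t^\top$ to $X_i$, where $\|Z_i-X_ig_t\|\le4$. The $g_t$ are nearly orthogonal, so $X_ig_t\approx X_i^0g_t$ just before this update. Therefore the final matrix satisfies $X_i\approx X_i^0+\sum_t(h_t-X_i^0g_t)g_t^\top$, which is Part 2.

**Part 3.** For a half-row $Z$ of $Y_i$, put $\iota(Z)=q+\log_2\mathbb P(Z\mid Z^c,\mathcal R)$. To use Lemma 2, we need $\iota(Z)\le0.4q$ when $Z$ is redrawn, except with negligible probability.

The index $j_{t+1}$ is uniform among at least $M/2$ indices. By Lemma 1(a) and (2), each half of this row has $\mathbb E\,\iota\le2D/(pM)$ right after operation 3. Also $\mathbb P(\iota<-r)\le2^{-r}$, so $\mathbb E\max\{\iota,0\}\le\mathbb E\,\iota+2$. Markov's inequality gives $\iota\le0.05q$ except with negligible probability. This handles the right half.

The left half is redrawn in operation 2 of the next phase. The intervening redraws preserve the joint law of $Y_i$ and the old record. Meanwhile the record gains $\zeta_t'$, the independent seed $h_t$, and $b$ rounds of messages. Two applications of Lemma 3 with $r=0.05q$ give
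$$\iota\le0.05q+(0.14q+0.05q)+(b+0.05q)<0.4q$$
except with negligible probability. For row $j_1$, the same argument starts from $\iota=0$.

Right after operation 2 of phase $t$, Lemma 2 now shows that entry $j_t$ of $Y_i(\zeta_t,0)/\sqrt k$ is approximately $q/(200k)=s$. The other rows are independent of $\zeta_t$, so their entries have total mean square at most $M/k$. Hence $Y_i(\zeta_t,0)/\sqrt k-se_{j_t}$ has negligible mean square.

This persists, because later redraws preserve its law by (P2) and later noise changes it negligibly. Similarly, $Y_i(0,\zeta_t')/\sqrt k\approx se_{j_{t+1}}$. Subtracting proves Part 3.

**Part 4.** Future indices depend only on earlier indices, so (P2) remains valid given the whole index sequence.

The first claim holds initially and is preserved by noise. A redraw touches only one row index, so it changes at most one of $y,y'$. By (P2), it preserves the law of $(y,y',X^0)$.

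For the second claim, each seed of phase $t$ is independent of everything before it, and its redraw leaves the row untouched. Noise and later redraws preserve the resulting product law, again by (P2). ∎

**(Step 4.) Reduction to a chain.** Equip $(\mathbb R^M)^{I_Y}$ with the inner product averaged over workers. Let $\mathbf Yx=(Y_iu)_{i\in I_Y}$, so that $\|\mathbf Y\|\le2$. Let $\mathbf e_t$ be the unit vector equal to $e_{j_t}$ at every worker. Define
$$\Phi(x)=x^\top Hx+\|\mathbf Yx-\mathbf e_1\|^2,\qquad H=\lambda I+\frac\Theta{|I_X|}\sum_{i\in I_X}[X_i,-I]^\top[X_i,-I].$$
By Part 1 of Lemma 4, the coefficients of $\Phi$ and $\frac1n\sum\phi_i$ differ negligibly. Both functions are $2\lambda$-strongly convex, so their minimizers also differ negligibly. Parts 2 and 3 give
$$H\approx\lambda I+J^\top BJ,\qquad\mathbf Yc_t\approx s(\mathbf e_t-\mathbf e_{t+1}),$$
where $B=\frac\Theta{|I_X|}\sum_i[X_i^0,-I]^\top[X_i^0,-I]$.

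*The penalty is strong off the chain.* For $i\ne i'$, put $\sigma^2=\|X_i^0u-v\|^2+\|X_{i'}^0u-v\|^2$. The singular value bounds give $\|u\|\le3\sigma$ and then $\|v\|\le7\sigma$. Averaging over pairs yields $B\succeq(\Theta/116)I\succeq170I$.

Let $\Pi\approx\frac12\sum c_tc_t^\top$ be the orthogonal projection onto $V=\mathrm{span}\{c_t\}$. We have $Jc_t\approx0$. For $x\perp V$, we have $\|Jx\|\ge\|x\|$ because $Jx-x\in V$. Hence
$$H\approx\lambda\Pi+H_\perp,\qquad H_\perp:=(I-\Pi)H(I-\Pi)\succeq100(I-\Pi). \tag{3}$$
Put $E=\mathbf YH_\perp^+\mathbf Y^*$, where $H_\perp^+$ is the pseudoinverse. Then $\|E\|\le1/25$ and
$$\mathbf YH^{-1}\mathbf Y^*\approx E+K^2\sum_{t=1}^N(\mathbf e_t-\mathbf e_{t+1})(\mathbf e_t-\mathbf e_{t+1})^*. \tag{4}$$

*Only neighboring rows interact.* View operators on $(\mathbb R^M)^{I_Y}$ as block matrices indexed by pairs of row indices. Call two indices *adjacent* if they are equal or form a pair $\{j_t,j_{t+1}\}$.

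**Lemma 5.** *Deleting all blocks of $E$ with non-adjacent indices changes $E$ negligibly.*

*Proof.* By (4), it suffices to prove this for $\mathbf YH^{-1}\mathbf Y^*$. Put $J_t=I-c_t\bar g_t^\top$ and
$$P_t=J_t^\top BJ_t-B=-\bar g_t(Bc_t)^\top-(Bc_t)\bar g_t^\top+(c_t^\top Bc_t)\bar g_t\bar g_t^\top .$$
Let $W=(\lambda I+B)^{-1}$ and $W_t=(\lambda I+B+P_t)^{-1}$. Both have norm at most $1/\lambda$. The difference $W_t-W=-WP_tW_t$ has rank at most $2$ and depends only on $(X^0,g_t,h_t)$.

For $t\ne t'$, the variables $c_t,c_{t'},X^0$ are independent, and $c_t$ is centered with covariance $O(1/d)I$. Therefore $c_t^\top Bc_{t'}\approx0$ and $P_{t'}WP_t\approx0$. The first relation gives $H\approx\lambda I+B+\sum P_t$. The second gives
$$\Big(\lambda I+B+\sum_tP_t\Big)\Big(W+\sum_t(W_t-W)\Big)=I-\sum_{t\ne t'}P_{t'}WP_tW_t\approx I .$$
So $H^{-1}\approx\tilde W:=W+\sum_t(W_t-W)$.

Take rows $y,y'$ with non-adjacent indices, padded with zeros to unit vectors in $\mathbb R^d$. Part 4 of Lemma 4 gives $\mathbb E(y^\top Wy')^2\le1/(\lambda^2k)$. For each $t$, one of the two indices lies outside $\{j_t,j_{t+1}\}$. The same part then gives
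$$\mathbb E\big(y^\top(W_t-W)y'\big)^2\le\frac2{\lambda^2k}.$$
The norm of a block of $\mathbf Y\tilde W\mathbf Y^*$ is at most the root mean square of $y^\top\tilde Wy'$ over pairs of workers. The non-adjacent part therefore has expected squared norm at most $\mathrm{poly}(\Lambda)M^2/k$, which is negligible. ∎

Let $x^\circ$ minimize $\Phi$, and put $r=\mathbf e_1-\mathbf Yx^\circ$. Since $\Phi(x^\circ)\le\Phi(0)=1$, we have $\|r\|\le1$ and $\|x^\circ\|\le\lambda^{-1/2}$. Optimality gives $Hx^\circ=\mathbf Y^*r$, and hence $r+\mathbf YH^{-1}\mathbf Y^*r=\mathbf e_1$. Define
$$F_t=\langle\mathbf e_t,r\rangle,\qquad a_t=K^2(F_t-F_{t+1})\ \ (1\le t\le N),\qquad a_0=1,\quad a_{N+1}=0,\qquad\rho_t=a_{t-1}-a_t .$$
Here $F_t$ and $\rho_t$ are defined for $1\le t\le N+1$. From (4) and $Hc_t\approx\lambda c_t$, we obtain
$$r+Er\approx\sum_{t=1}^{N+1}\rho_t\mathbf e_t,\qquad\frac s2\langle c_t,x^\circ\rangle\approx a_t\quad(1\le t\le N). \tag{5}$$

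**(Step 5.) The error of the output.**

*The minimizer decays slowly along the chain.* We use an exponentially weighted estimate of Carleman type. Put $w_t=4^{(t-N-1)/\ell}\le1$. For a sequence $z$, let $\|z\|_w^2=\sum_tw_t^2\|z_t\|^2$, and let $\|z\|_{w,\le T}$ be the same norm restricted to $t\le T$. Set
$$\alpha=\|a\|_w/K,\qquad\varrho=\|\rho\|_w,\qquad\mathcal E^2=\sum_{t=T+1}^{N+1}\big(a_t^2/K^2+\rho_t^2\big).$$

Let $r_t$ be the component of $r$ with row index $j_t$. By Lemma 5, $E$ acts on these components as a block tridiagonal matrix, up to negligible terms. Since $1\le w_{t+1}/w_t\le2$, its weighted norm is at most $(2+1+1)/25<1/6$.

Thus (5) gives $\|r\|_w\lessapprox\frac65\varrho$ and $\|Er\|_w\lessapprox\varrho/5$. Averaging each component over the workers yields
$$\|F-\rho\|_w\lessapprox\varrho/5. \tag{6}$$

For $t\le T$, we have
$$a_t=a_{t+\ell}+\sum_{j=1}^{\ell}\rho_{t+j},\qquad F_t=F_{t+\ell}+K^{-2}\sum_{j=0}^{\ell-1}a_{t+j}.$$
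The weights increase, $w_t=w_{t+\ell}/4$, and $\ell\le K/2$. The triangle inequality therefore gives
$$\frac{\|a\|_{w,\le T}}K\le\frac\alpha4+\frac\varrho2,\qquad\|F\|_{w,\le T}\le\frac{\|F\|_w}4+\frac\alpha2 .$$
Adding the terms with $t>T$ and using (6), we get
$$\alpha\le\frac\alpha4+\frac\varrho2+\mathcal E,\qquad\varrho\lessapprox\frac\varrho5+\frac14\cdot\frac65\varrho+\frac\alpha2+\mathcal E .$$
Hence $\alpha\lessapprox8\mathcal E$ and $\varrho\lessapprox10\mathcal E$. On the other hand,
$$1=a_0^2-a_{N+1}^2=\sum_t\rho_t(a_{t-1}+a_t)\le2K\alpha\varrho/w_0^2 .$$
We conclude that
$$\mathcal E^2\gtrapprox\frac{w_0^2}{160K},\qquad\text{where}\quad w_0^2\ge\frac{16^{-T/\ell}}{256}\ge\frac1{256}\sqrt{\frac\epsilon{\mu\Delta}}. \tag{7}$$

*The instance is admissible.* Evaluate $\Phi$ at $\frac1s\sum_{t=1}^{\ell}(1-t/\ell)c_t$. Since $K/3\le\ell\le K/2$,
$$\lambda\|x^\circ\|^2\le\Phi(x^\circ)\lessapprox\frac\ell{K^2}+\frac1\ell\le\frac{3.5}K .$$
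By (1), the minimizer of $f$ has squared norm at most $4\tau^2/(K\lambda)=\Delta$. So the final instance belongs to $\mathcal F^\Delta_{L,\mu}$, except with negligible probability.

*The output misses the end of the chain.* By (P3) and $\mathrm{TCC}(A)\le Tb$, the output $\hat x$ on this instance is determined by the first $Tb$ recorded rounds. Set $\hat x=0$ on the exceptional event that the algorithm has not stopped by then. With this convention, $\hat x$ is independent of $c_t$ for every $t\ge T$.

Accuracy gives $\|\hat x\|\le2\sqrt\Delta$, so $\|\hat x/\tau\|\le\mathrm{poly}(\Lambda)$. Hence $\langle c_t,\hat x/\tau\rangle\approx0$ for $t\ge T$. Put $z=x^\circ-\hat x/\tau$. By (5), $\frac s2\langle c_t,z\rangle\approx a_t$ for $T\le t\le N$. It follows that
$$\lambda\|\Pi z\|^2\gtrapprox\sum_{t>T}a_t^2/K^2,\qquad\|\mathbf Y\Pi z\|^2\gtrapprox\sum_{t>T}\rho_t^2 .$$
Now use (3) and $\|\mathbf Y\Pi z\|^2\le2\|\mathbf Yz\|^2+8\|z-\Pi z\|^2$:
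$$\Phi(\hat x/\tau)-\Phi(x^\circ)=z^\top Hz+\|\mathbf Yz\|^2\gtrapprox\lambda\|\Pi z\|^2+\tfrac12\|\mathbf Y\Pi z\|^2\gtrapprox\tfrac12\mathcal E^2 .$$

The lower bound in (7) is at least $1/\mathrm{poly}(\Lambda)$, so it dominates all negligible terms when $C$ is large. Note also that $8\cdot2\cdot160\cdot256<10^6$. By (1) and (7), with positive probability the final instance is admissible and
$$f(\hat x)-\min f\ge10^{-6}\sqrt{\epsilon\mu\Delta}>\epsilon .$$
This contradicts $\epsilon$-accuracy. Therefore $\mathrm{TCC}(A)>Tb=\Omega(d\sqrt\kappa\ln(\mu\Delta/\epsilon))$. ∎

### C.2 Generally-convex case

Put $\mu'=\epsilon/(c\Delta)\le L$. Since $\mathcal F^\Delta_{L,\mu'}\subseteq\mathcal F^\Delta_{L,0}$, the strongly-convex bound applies and gives
$$\mathrm{TCC}(A)=\Omega\big(d\sqrt{L/\mu'}\,\ln(1/c)\big)=\Omega\big(d\sqrt{L\Delta/\epsilon}\big).\qquad∎$$
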